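# Shuffling near-ties in the number of wins gives an optimal score-based ranking for weighted tournaments

Claude

*Autonomous unpublished manuscript*

#### Abstract

Coppersmith, Fleischer and Rudra proved that ordering vertices by weighted indegree is a 5-approximation for feedback arc set in weighted tournaments with probability constraints ($w_{uv}+w_{vu}=1$). We lower the factor to $2+\sqrt2<3.415$, in expectation, while still using only the indegrees. Our algorithm sorts the vertices by indegree, cuts the list into blocks according to one random parameter, and shuffles each block. Given the indegrees, it takes $O(n\log n)$ time. The same guarantee follows for Kemeny aggregation of full rankings from their Borda scores. We also prove matching lower bounds for algorithms that see only the indegrees: even on unweighted tournaments, no randomized one has expected ratio below $2+\sqrt2$, and no deterministic one has ratio below 5.

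## 1 Introduction

Suppose that all that survives of a round-robin competition is the final table, which records how many games each player won. We must rank the players, and we are charged for every game in which a player beat someone whom we rank higher. The obvious choice is to follow the table. We show that a better worst-case guarantee is obtained by treating certain groups of players with similar records as tied, and drawing lots within each group. We also determine the best guarantee that the table allows.

In this paper a *tournament* on $n$ vertices has weights $w_{uv}\ge0$ satisfying the *probability constraints* $w_{uv}+w_{vu}=1$ for all $u\ne v$. It is *unweighted* if all weights are 0 or 1. The problem FAS-TOURNAMENT asks for an ordering of the vertices that minimizes the total weight of the edges pointing backwards. A special case is RANK-AGGREGATION, which asks for a ranking with the fewest pairwise disagreements with a given collection of full rankings. We call an algorithm *score-based* if its only input is the weighted indegree of each vertex.

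When the individual edges are available, the approximability of these problems is well understood. Ailon, Charikar and Newman [1] gave constant-factor algorithms based on pivoting, and Kenyon-Mathieu and Schudy [8] gave a polynomial-time approximation scheme. Our results concern the smaller amount of information contained in the scores.

The closest earlier work is that of Coppersmith, Fleischer and Rudra [3]. They showed that sorting by indegree, which they call INCR-INDEG, is a 5-approximation, and that no way of breaking ties improves the constant. For RANK-AGGREGATION this algorithm is Borda's method, which was also analyzed by Fagin et al. [6]. Ghosh, Kuchlous, Mehra and Mukhopadhyay [7] recently characterized the tournament problems that indegrees determine exactly. They point out that indegrees can be collected in one streaming pass or with $n$ cut queries, and for feedback arc set they quote the factor 5. We know of no better published guarantee for a score-based algorithm.

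We give a randomized score-based algorithm, SHUFFLE-INDEG, with expected approximation ratio at most $2+\sqrt2$. Behind it is a rounding theorem that does not involve tournaments. Every real vector $s$ can be rounded to a random permutation whose expected Kendall-Tau distance from each permutation $\sigma$ is at most $\frac{1+\sqrt2}{2}\|\sigma-s\|_1$. This constant is best possible.

We then show that no score-based algorithm has expected ratio below $2+\sqrt2$, whatever its running time. Randomness is necessary for any improvement on [3], since no deterministic score-based algorithm has ratio below 5.

Section 2 fixes notation and recalls two inequalities from [3]. Section 3 presents and analyzes the algorithm, and Section 4 proves the lower bounds. Section 5 lists open questions.

## 2 Preliminaries

The vertex set is $[n]=\{0,\dots,n-1\}$. An ordering is a permutation $\sigma:[n]\to[n]$, where $\sigma(v)$ is the position of $v$. Following [3], we write

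$$\operatorname{In}(v)=\sum_{u\ne v}w_{uv},\qquad B_\sigma=\sum_{u,v:\ \sigma(u)>\sigma(v)}w_{uv},$$

and we let $\mathcal O$ be an ordering that minimizes $B_\sigma$. The Kendall-Tau distance $\mathcal K(\pi,\sigma)$ counts the unordered pairs on which $\pi$ and $\sigma$ disagree. For $s:[n]\to\mathbb R$, put $\|\sigma-s\|_1=\sum_v|\sigma(v)-s(v)|$.

We use two facts from [3] (Lemma 1 and the proof of Lemma 3 there). For all orderings $\pi$ and $\sigma$,

$$\|\sigma-\operatorname{In}\|_1\le 2B_\sigma\qquad\text{and}\qquad B_\pi\le B_\sigma+\mathcal K(\pi,\sigma).\tag{1}$$

The first holds because $\operatorname{In}(v)-\sigma(v)$ is the weight of the backedges entering $v$ minus the weight of those leaving $v$. The second holds because changing the relative order of a pair changes its cost by at most 1.

An instance $\rho_1,\dots,\rho_h$ of RANK-AGGREGATION becomes a tournament if $w_{uv}$ is the fraction of the rankings that put $u$ before $v$ [1]. Then $B_\sigma=\frac1h\sum_j\mathcal K(\sigma,\rho_j)$, and $\operatorname{In}(v)=\frac1h\sum_j\rho_j(v)$ is the normalized Borda score of $v$.

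Running times count arithmetic operations and random samples at unit cost. Throughout,

$$c=\frac12+\frac1{\sqrt2},\qquad \beta_0=\frac1{\sqrt2}.$$

## 3 The algorithm for FAS-TOURNAMENT

We define the algorithm for an arbitrary score vector $s:[n]\to\mathbb R$. Given $\beta\ge0$, a set $Q$ of $k$ vertices with mean score $\bar s$ is assigned the interval

$$I_\beta(Q)=\left[\bar s-\frac{\beta k}{2},\ \bar s+\frac{\beta k}{2}\right].$$

Start at $\beta=0$ with the classes of equal score as *blocks*, and increase $\beta$ continuously. Whenever the intervals of two blocks touch, replace the two blocks by their union. Simultaneous contacts are processed one at a time. Let $\mathcal P_\beta$ be the partition after all merges at times at most $\beta$. This merging rule is the pool-adjacent-violators rule of Ayer et al. [2], applied to the sequence $s_{(i)}-\beta i$, where $s_{(i)}$ is the $i$th smallest score.

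**Algorithm SHUFFLE$(s)$.**

1. Choose $U$ uniformly in $(0,1)$ and set $\beta=U/(1+\sqrt2-U)$.
2. List the blocks of $\mathcal P_\beta$ in increasing order of mean score.
3. Order each block uniformly at random, and output the resulting ordering $\pi$.

Thus $\beta$ has density $2c/(1+\beta)^2$ on $(0,\beta_0)$. There are at most $n-1$ merges. By keeping the contact times of neighboring blocks in a priority queue, we can perform all of them in $O(n\log n)$ time. SHUFFLE-INDEG is SHUFFLE$(\operatorname{In})$.

**Theorem 1** *On every weighted tournament with probability constraints, the output $\pi$ of SHUFFLE-INDEG satisfies* $\mathbb E[B_\pi]\le(2+\sqrt2)B_{\mathcal O}$.

The reduction in Section 2 gives the first corollary below. The second is proved at the end of this section.

**Corollary 1** *Given only the Borda scores of full rankings $\rho_1,\dots,\rho_h$, SHUFFLE-INDEG returns a ranking $\pi$ with*

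$$\mathbb E\sum_j\mathcal K(\pi,\rho_j)\le(2+\sqrt2)\min_\sigma\sum_j\mathcal K(\sigma,\rho_j).$$

**Corollary 2** *From the indegrees of a tournament one can deterministically compute a list of at most $n+1$ orderings, one of which costs at most $(2+\sqrt2)B_{\mathcal O}$. If the edge weights are also given, the best ordering in the list can be found in $O(n^2)$ time.*

Theorem 1 is a consequence of the following rounding theorem.

**Theorem 2** *For every $s:[n]\to\mathbb R$ and every permutation $\sigma$, the output $\pi$ of SHUFFLE$(s)$ satisfies* $\mathbb E[\mathcal K(\pi,\sigma)]\le c\,\|\sigma-s\|_1$.

The proof uses four lemmas, for which we need some notation. Fix $s$ and $\sigma$. Give vertex $v$ the unit interval $[\sigma(v)-\frac12,\sigma(v)+\frac12)$. These intervals partition $\Omega=[-\frac12,n-\frac12)$. For $t\in\Omega$, let $a(t)$ be the score of the vertex that owns $t$. Writing $\lambda$ for Lebesgue measure, define for $\tau\in\mathbb R$

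$$x(\tau)=\lambda\{t\in\Omega:a(t)<\tau<t\},\qquad y(\tau)=\lambda\{t\in\Omega:t<\tau<a(t)\},$$

and let $C=x+y$. So $C(\tau)$ is the mass that crosses $\tau$ when every vertex moves from its score to its unit interval. The function $C$ is bounded, and is continuous except possibly at the scores. Its integral satisfies

$$D:=\int_{\mathbb R}C(\tau)\,d\tau=\int_\Omega|t-a(t)|\,dt\le\|\sigma-s\|_1+\frac n4.\tag{2}$$

For a given $\beta>0$, number the blocks $Q_1,Q_2,\dots$ from left to right. Write $k_i=|Q_i|$ and $I_\beta(Q_i)=[l_i,r_i]$, and let $J_\beta$ be the union of these intervals. Define

$$G(\beta)=\int_{J_\beta}C(\tau)\,d\tau,\qquad Z(\beta)=\frac{1+\beta}{4}\sum_ik_i\bigl(C(l_i)+C(r_i)\bigr),$$

$$S(\beta)=\sum_ik_i^2,\qquad q(\beta)=\frac{\beta^2}{4}-\frac{(1-\beta)^2}{8}=\frac{(1+\beta)^2-2}{8}.$$

**Lemma 1** *When two blocks merge, the interval of the new block is the union of their intervals. For every $\beta>0$, the intervals $[l_i,r_i]$ are pairwise disjoint, and $l_i<s(v)<r_i$ for all $v\in Q_i$.*

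**Lemma 2** *For every $\beta\in(0,\beta_0]$,*

$$\mathbb E[\mathcal K(\pi,\sigma)\mid\beta]+\frac n4\le\frac{D-G(\beta)}2+Z(\beta)+q(\beta)S(\beta).$$

**Lemma 3** *For the random $\beta$ chosen by the algorithm,*

$$\mathbb E\left[Z(\beta)-\frac{G(\beta)}2\right]=\frac{G(\beta_0)}{\sqrt2}
\qquad\text{and}\qquad
\mathbb E[q(\beta)S(\beta)]\le\frac{(1-\beta_0)^2}{4\sqrt2}S(\beta_0)-\frac{(c-1)n}{4}.$$

**Lemma 4** *For every $\beta\in(0,\beta_0]$,*

$$G(\beta)+\frac{(1-\beta)^2}{4}S(\beta)\le D.$$

Both theorems follow quickly from these lemmas.

**Proof of Theorems 1 and 2:** Applying Lemmas 2, 3 and 4 and then (2), we get

$$\begin{aligned}
\mathbb E[\mathcal K(\pi,\sigma)]+\frac n4
&\le\frac D2+\mathbb E\left[Z(\beta)-\frac{G(\beta)}2\right]+\mathbb E[q(\beta)S(\beta)]\\
&\le\frac D2+\frac1{\sqrt2}\left(G(\beta_0)+\frac{(1-\beta_0)^2}{4}S(\beta_0)\right)-\frac{(c-1)n}4\\
&\le cD-\frac{(c-1)n}4\\
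&\le c\,\|\sigma-s\|_1+\frac n4.
\end{aligned}$$

This proves Theorem 2. Now take $s=\operatorname{In}$ and $\sigma=\mathcal O$. By (1),

$$\mathbb E[B_\pi]\le B_{\mathcal O}+c\,\|\mathcal O-\operatorname{In}\|_1\le(1+2c)B_{\mathcal O}=(2+\sqrt2)B_{\mathcal O}.\qquad\blacksquare$$

It remains to prove the lemmas.

**Proof of Lemma 1:** Suppose that blocks of sizes $k,k'$ and mean scores $\bar s<\bar s'$ touch at time $\beta$. Then $\bar s'-\bar s=\beta(k+k')/2$, so their union has mean score $\bar s+\beta k'/2$. Its interval starts at $\bar s-\beta k/2$ and has length $\beta(k+k')$. It is therefore the union of the two old intervals.

For small $\beta>0$, the intervals are disjoint and every score is the center of its block's interval. Between merges, the intervals grow continuously at both ends, and they are merged at first contact. This preserves both disjointness and the strict containment of the scores. $\blacksquare$

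The next proof builds on the argument of Diaconis and Graham [4] for $\mathcal K(\pi,\sigma)\le\|\pi-\sigma\|_1$, which separates the inversions into two kinds. Fagin et al. [5] extended that inequality to rankings with ties. Here we need a version for intervals of length $\beta k_i$, and we must keep track of a quadratic saving within each block.

**Proof of Lemma 2:** Let $\Omega_i\subseteq\Omega$ be the union of the unit intervals of the vertices in $Q_i$, so that $\lambda(\Omega_i)=k_i$. Put

$$g_i(\tau)=\tfrac12\left(\mathbf 1_{\tau<l_i}+\mathbf 1_{\tau<r_i}\right).$$

By Lemma 1, $g_i(s(u))$ is $1$, $\frac12$ or $0$ according as $u$ lies in an earlier block, in $Q_i$, or in a later block. Hence, for $v\in Q_i$ and $u\ne v$, it is the probability that $\pi$ puts $u$ before $v$. It follows that

$$W:=\sum_i\int_{t'\in\Omega_i}\int_{t\in\Omega}\mathbf 1_{t'<t}\ g_i(a(t))\,dt\,dt'=\mathbb E[\mathcal K(\pi,\sigma)\mid\beta]+\frac n4.$$

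The term $n/4$ comes from the pairs $t'<t$ that are owned by the same vertex.

Let $\Delta_i(t)=g_i(a(t))-g_i(t)$. Write $W=W_1+W_2$, where $W_1$ and $W_2$ are obtained by replacing $g_i(a(t))$ with $g_i(t)$ and with $\Delta_i(t)$, respectively.

*Bounding $W_1$.* Fix $t$, and carry out the sum over $i$ and the integral over $t'$. If $t\notin J_\beta$, then $g_i(t)=\mathbf 1_{a(t')>t}$ for $t'\in\Omega_i$, and the result is $y(t)$. If $l_j<t<r_j$, then for $t'\in\Omega_i$ we have

$$g_i(t)=\tfrac12\left(\mathbf 1_{a(t')>l_j}+\mathbf 1_{a(t')>r_j}\right).$$

Among the points $t'<t$, those with $a(t')>l_j$ have measure at most $y(l_j)+(t-l_j)$. Those with $a(t')>r_j$ have measure at most $y(r_j)$. All these bounds are nonnegative, so we may integrate them over $\mathbb R$ instead of $\Omega$. This gives

$$W_1\le\int_{\mathbb R\setminus J_\beta}y(\tau)\,d\tau+\sum_i\left(\frac{\beta k_i}{2}\bigl(y(l_i)+y(r_i)\bigr)+\frac{\beta^2k_i^2}{4}\right).\tag{3}$$

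*Bounding $W_2$.* The positive part of $\Delta_i$ is

$$\Delta_i^+(t)=\tfrac12\left(\mathbf 1_{a(t)<l_i\le t}+\mathbf 1_{a(t)<r_i\le t}\right),$$

and its integral over $\Omega$ is $\frac12(x(l_i)+x(r_i))$. The difference $\Delta_i^+(t)-\mathbf 1_{t'<t}\Delta_i(t)$ is always nonnegative. It equals $\frac12$ in each of the following cases:

- $t,t'\in\Omega_i$ and $r_i<t<t'$, where $\Delta_i(t)=\frac12$;
- $t,t'\in\Omega_i$ and $t'<t<l_i$, where $\Delta_i(t)=-\frac12$.

Let $X_i$ and $Y_i$ be the measures of the parts of $\Omega_i$ to the right of $r_i$ and to the left of $l_i$. The two cases describe disjoint sets of pairs $(t,t')$, with areas $X_i^2/2$ and $Y_i^2/2$. Since $X_i+Y_i\ge k_i-(r_i-l_i)=(1-\beta)k_i\ge0$, the integral of the difference over $t\in\Omega$ and $t'\in\Omega_i$ is at least

$$\frac{X_i^2+Y_i^2}{4}\ge\frac{(1-\beta)^2k_i^2}{8}.$$

Therefore

$$W_2\le\sum_i\left(\frac{k_i}{2}\bigl(x(l_i)+x(r_i)\bigr)-\frac{(1-\beta)^2k_i^2}{8}\right).\tag{4}$$

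Adding (3) and (4) yields

$$W\le\int_{\mathbb R\setminus J_\beta}y(\tau)\,d\tau+\sum_i\frac{k_i}2\Bigl(x(l_i)+x(r_i)+\beta y(l_i)+\beta y(r_i)\Bigr)+q(\beta)S(\beta).\tag{5}$$

Now replace $s$ by $n-1-s$ and $\sigma$ by $n-1-\sigma$. This reflects the line and reverses the order of the blocks. It preserves $W$ and exchanges the roles of $x$ and $y$. Thus (5) also holds with $x$ and $y$ interchanged. The average of the two inequalities is the statement of the lemma. $\blacksquare$

**Proof of Lemma 3:** By Lemma 1, a merge does not change $J_\beta$, so $G$ is continuous. Also $G(\beta)\to0$ as $\beta\to0$, because $\lambda(J_\beta)=\beta n$.

Between merges, $l_i$ and $r_i$ move outwards at speed $k_i/2$. By Lemma 1 they are not scores, so $C$ is continuous there. Hence, apart from the finitely many merge times,

$$G'(\beta)=\sum_i\frac{k_i}2\bigl(C(l_i)+C(r_i)\bigr),\qquad\text{that is,}\qquad Z(\beta)=\frac{1+\beta}2\,G'(\beta).$$

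Using the density of $\beta$, we obtain

$$\mathbb E\left[Z(\beta)-\frac{G(\beta)}2\right]
=c\int_0^{\beta_0}\frac{(1+\beta)G'(\beta)-G(\beta)}{(1+\beta)^2}\,d\beta
=\frac{c\,G(\beta_0)}{1+\beta_0}=\frac{G(\beta_0)}{\sqrt2}.$$

For the second claim, let $\beta_1=\sqrt2-1$. We have $q\le0$ on $[0,\beta_1]$ and $q\ge0$ on $[\beta_1,\beta_0]$. Since blocks only merge, $n\le S(\beta)\le S(\beta_0)$. An antiderivative of $q(\beta)\cdot2c/(1+\beta)^2$ is

$$A(\beta)=\frac c4\left(\beta+\frac2{1+\beta}\right).$$

Consequently,

$$\mathbb E[q(\beta)S(\beta)]\le n\bigl(A(\beta_1)-A(0)\bigr)+S(\beta_0)\bigl(A(\beta_0)-A(\beta_1)\bigr).$$

The two coefficients are

$$A(\beta_1)-A(0)=\frac c4\left(2\sqrt2-3\right)=-\frac{c-1}{4},$$

$$A(\beta_0)-A(\beta_1)=\frac c4\left(5-\frac{7\sqrt2}{2}\right)=\frac{3\sqrt2-4}{16}=\frac{(1-\beta_0)^2}{4\sqrt2}.\qquad\blacksquare$$

**Proof of Lemma 4:** Let

$$d(\tau)=\bigl|\{v:s(v)<\tau\}\bigr|-\lambda\bigl(\Omega\cap(-\infty,\tau)\bigr),\qquad H(\tau)=\tfrac12\,d(\tau)\,|d(\tau)|.$$

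Both functions vanish when $|\tau|$ is large. If $\tau$ is not a score, then $d(\tau)=x(\tau)-y(\tau)$, and so $|d(\tau)|\le C(\tau)$.

The interval $[l_i,r_i]$ has length $\beta k_i$ and contains the scores of $k_i$ vertices in its interior. Hence $d(r_i)-d(l_i)\ge(1-\beta)k_i$. The integral of $|z|$ over an interval of length $\delta$ is at least $\delta^2/4$, so

$$H(r_i)-H(l_i)=\int_{d(l_i)}^{d(r_i)}|z|\,dz\ge\frac{(1-\beta)^2k_i^2}{4}.$$

Outside $J_\beta$ there are no scores. There $d$ is continuous and piecewise linear with slopes $0$ and $-1$, so $H'\ge-|d|\ge-C$ almost everywhere. The total change of $H$ along the line is zero. Thus

$$0\ge\frac{(1-\beta)^2}{4}S(\beta)-\int_{\mathbb R\setminus J_\beta}C(\tau)\,d\tau=\frac{(1-\beta)^2}{4}S(\beta)-\bigl(D-G(\beta)\bigr).\qquad\blacksquare$$

**Proof of Corollary 2:** Fix an ordering $\mathcal A$ by increasing indegree. At most $n$ partitions occur as $\mathcal P_\beta$, and by Lemma 1 their blocks are consecutive in $\mathcal A$. For each such partition $\mathcal P$, let $\mathcal A_{\mathcal P}$ be $\mathcal A$ with every block reversed internally. The expected cost of shuffling the blocks of $\mathcal P$ is $\frac12(B_{\mathcal A}+B_{\mathcal A_{\mathcal P}})$. By Theorem 1, either $\mathcal A$ or some $\mathcal A_{\mathcal P}$ costs at most $(2+\sqrt2)B_{\mathcal O}$.

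When blocks $Q$ and $Q'$ merge, $B_{\mathcal A_{\mathcal P}}$ can be updated by examining the pairs in $Q\times Q'$. Each pair takes part in at most one merge, so all the costs are found in $O(n^2)$ time. $\blacksquare$

## 4 A Lower Bound for Score-Based Algorithms

This section shows that Theorem 1 cannot be improved without more information about the tournament.

**Theorem 3** *Let $\epsilon>0$.*

1. *For every randomized score-based algorithm, there are infinitely many unweighted tournaments with $B_{\mathcal O}>0$ on which its output satisfies $\mathbb E[B_\pi]\ge(2+\sqrt2-\epsilon)B_{\mathcal O}$.*
2. *For every deterministic score-based algorithm, there are infinitely many unweighted tournaments with $B_{\mathcal O}>0$ on which its output satisfies $B_\pi\ge(5-\epsilon)B_{\mathcal O}$.*

We borrow from [3, Section 4] the idea of a long chain of transitive subtournaments whose indegrees are adjusted by backedges between them. In our construction the adjustment hides the order inside each subtournament.

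A *gadget* consists of a function $s:[m]\to\mathbb Z$ with $\sum_vs(v)=\binom m2$ and a nonempty set $\Sigma$ of permutations of $[m]$, such that $\|\sigma-s\|_1$ has the same value $2P>0$ for all $\sigma\in\Sigma$. The positive and negative parts of $s-\sigma$ then each sum to $P$. In particular, $P$ is an integer.

**Lemma 5** *Fix a gadget and an integer $M\ge1$. There are an integer $R$ with $1\le R\le(M+2P)P$, a vertex set containing disjoint copies $V_1,\dots,V_M$ of $[m]$, and an unweighted tournament on this set for each $(\sigma_1,\dots,\sigma_M)\in\Sigma^M$, with the following properties.*

- *The indegree of each vertex does not depend on $(\sigma_1,\dots,\sigma_M)$.*
- *The optimal cost is $R$.*
- *Every ordering $\pi$ satisfies $B_\pi\ge R+\sum_{j=1}^M\mathcal K(\pi_j,\sigma_j)$, where $\pi_j$ is the order that $\pi$ induces on $V_j$.*

**Lemma 6** *For every $\delta>0$, there is a gadget such that, for $\sigma$ uniform in $\Sigma$, every fixed permutation $\rho$ of $[m]$ satisfies* $\mathbb E[\mathcal K(\rho,\sigma)]\ge(1+\sqrt2-\delta)P$.

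Since $\|\sigma-s\|_1=2P$, Lemma 6 also shows that no rounding procedure achieves a constant smaller than $c$ in Theorem 2.

**Proof of Theorem 3:** The output of a score-based algorithm has the same distribution on all the tournaments of Lemma 5.

For part 1, use the gadget of Lemma 6 with $\delta=\epsilon/2$. Choose the $\sigma_j$ uniformly and independently from $\Sigma$. They are independent of $\pi$, so by averaging there is a fixed choice for which

$$\frac{\mathbb E[B_\pi]}{B_{\mathcal O}}\ge1+\frac{M}{M+2P}\left(1+\sqrt2-\frac\epsilon2\right).$$

This is at least $2+\sqrt2-\epsilon$ for all large $M$.

For part 2, let $m\ge3$ be odd, let $s\equiv(m-1)/2$, and let $\Sigma$ contain all permutations. This is a gadget with $P=(m^2-1)/8$. The output $\pi$ is now fixed, so we may take $\sigma_j$ to be the reverse of $\pi_j$. Then $\mathcal K(\pi_j,\sigma_j)=\binom m2$, and

$$\frac{B_\pi}{B_{\mathcal O}}\ge1+\frac{M}{M+2P}\cdot\frac{4m}{m+1}.$$

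For a sufficiently large fixed $m$, this is at least $5-\epsilon$ for all large $M$. $\blacksquare$

**Proof of Lemma 5:** Take copies $V_j$ of $[m]$ for $1-P\le j\le M+P$. For $j\notin\{1,\dots,M\}$, let $\sigma_j$ be one fixed member of $\Sigma$. Define an ordering $\phi$ by listing the copies in increasing order of $j$, arranging $V_j$ according to $\sigma_j$, and inserting $P$ new vertices $z_{j,1},\dots,z_{j,P}$ immediately after each $V_j$. Initially, direct all edges forwards in $\phi$.

For each $j$, form two lists of vertices of $V_j$, each sorted by label. In the list $u_{j,1},\dots,u_{j,P}$, each vertex $v$ occurs $\max\{s(v)-\sigma_j(v),0\}$ times. In the list $v_{j,1},\dots,v_{j,P}$, it occurs $\max\{\sigma_j(v)-s(v),0\}$ times.

For every $j$ and every $1\le i\le P$ with $j+i\le M+P$, reverse the edge from $u_{j,i}$ to $v_{j+i,i}$. Different pairs $(j,i)$ involve different pairs of copies, so these edges are distinct. Their number $R$ does not depend on the $\sigma_j$, and $1\le R\le(M+2P)P$.

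Each reversal adds 1 to the indegree of $u_{j,i}$ and subtracts 1 from that of $v_{j+i,i}$. If $1\le j\le M$, every entry of both lists of $V_j$ is used exactly once. The indegree of $v\in V_j$ is then $s(v)$ plus the number of vertices that precede $V_j$ in $\phi$. For the remaining copies, the orders and lists are fixed. The vertices $z_{j,i}$ meet no reversed edge. Thus no indegree depends on $(\sigma_1,\dots,\sigma_M)$.

Each reversed edge lies in the directed triangle

$$u_{j,i}\to z_{j,i}\to v_{j+i,i}\to u_{j,i}.$$

These $R$ triangles are edge-disjoint and use no edge inside a copy. Any ordering $\pi$ has a backedge in each triangle, and has exactly $\mathcal K(\pi_j,\sigma_j)$ backedges inside $V_j$. This proves the third property. Since $B_\phi=R$, the second follows. $\blacksquare$

**Proof of Lemma 6:** Choose positive integers $a,b,N$ with $b$ odd, and let $L=2a+b$ and $m=NL$. Divide $[m]$ into $N$ consecutive groups of size $L$, numbered from $0$. For $v$ in group $i$, put

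$$s(v)=aN+bi+\frac{b-1}2.$$

These are integers with mean $(m-1)/2$, so their sum is $\binom m2$.

A permutation in $\Sigma$ is obtained as follows. In each group, mark $a$ vertices *left*, $b$ vertices *middle* and $a$ vertices *right*. List all left vertices in decreasing order of label, then all middle vertices in increasing order, and then all right vertices in decreasing order. Different markings give different permutations.

We first compute $\|\sigma-s\|_1$. The middle vertices of a group occupy $b$ consecutive positions centered at their common score, and so contribute $(b^2-1)/4$. Left vertices have $\sigma(v)<s(v)$, and right vertices have $\sigma(v)>s(v)$. Each group has equally many of the two kinds, so their scores cancel in the total. What remains is the sum of the last $aN$ positions minus the sum of the first $aN$ positions, which is $aN\cdot(a+b)N$. We therefore have a gadget, with

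$$2P=a(a+b)N^2+\frac{N(b^2-1)}4=r(1-r)L^2N^2+\frac{N(b^2-1)}4,\qquad r=\frac aL.$$

Now let $\sigma$ be uniform in $\Sigma$, and let $u<v$ lie in different groups. Then $u$ precedes $v$ exactly when $u$ is not marked right and $v$ is not marked left. The groups are marked independently, so this has probability $p=(1-r)^2$. Every fixed $\rho$ thus satisfies

$$\mathbb E[\mathcal K(\rho,\sigma)]\ge\binom N2L^2\min\{p,1-p\}.$$

As $N\to\infty$, the ratio of the right side to $P$ tends to

$$\frac{\min\{p,1-p\}}{r(1-r)}.$$

The numbers $a/(2a+b)$ with $b$ odd are dense in $(0,\frac12)$, so $r$ can be taken arbitrarily close to $1-1/\sqrt2$. At that value $p=\frac12$ and $r(1-r)=(\sqrt2-1)/2$, and the ratio equals $1+\sqrt2$. $\blacksquare$

## 5 Conclusions and Open problems

Under probability constraints, the best approximation ratio of a score-based algorithm for FAS-TOURNAMENT is exactly $2+\sqrt2$ in expectation with randomization, and exactly 5 without it.

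The tournaments of Section 4 contain directed triangles whose edges all have weight 1, so they do not arise from RANK-AGGREGATION. We do not know whether a randomized rule that sees only Borda scores can improve on Corollary 1. It would also be interesting to know how short the list in Corollary 2 can be, and what ratio a list of two orderings can guarantee.

## References

[1] N. Ailon, M. Charikar, and A. Newman. Aggregating inconsistent information: Ranking and clustering. *Journal of the ACM*, 55(5), 2008.

[2] M. Ayer, H. D. Brunk, G. M. Ewing, W. T. Reid, and E. Silverman. An empirical distribution function for sampling with incomplete information. *Annals of Mathematical Statistics*, 26(4):641–647, 1955.

[3] D. Coppersmith, L. Fleischer, and A. Rudra. Ordering by weighted number of wins gives a good ranking for weighted tournaments. *ACM Transactions on Algorithms*, 6(3), 2010. Preliminary version in SODA 2006. Lemma and section numbers refer to ECCC Report TR05-131.

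[4] P. Diaconis and R. Graham. Spearman's footrule as a measure of disarray. *Journal of the Royal Statistical Society, Series B*, 39(2):262–268, 1977.

[5] R. Fagin, R. Kumar, M. Mahdian, D. Sivakumar, and E. Vee. Comparing partial rankings. *SIAM Journal on Discrete Mathematics*, 20(3):628–648, 2006.

[6] R. Fagin, R. Kumar, M. Mahdian, D. Sivakumar, and E. Vee. An algorithmic view of voting. *SIAM Journal on Discrete Mathematics*, 30(4), 2016.

[7] P. Ghosh, S. Kuchlous, S. Mehra, and S. Mukhopadhyay. The power of the score sequence of a tournament. arXiv:2607.15260, 2026.

[8] C. Kenyon-Mathieu and W. Schudy. How to rank with few errors. In *Proceedings of the 39th ACM Symposium on Theory of Computing (STOC)*, pages 95–103, 2007.
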